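# Sign Conflicts and Loss of Plasticity in Matrix Completion: Depth Amplifies the Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Shin and Yun (2026) prove that depth promotes low rank in matrix completion, and argue that this bias protects deep networks from loss of plasticity. We show that the protection fails in the setting where they prove the bias. A linear network of depth $L\ge3$ with Gaussian initialization of scale $\alpha$ is pre-trained on the diagonal of a rank-1 matrix, and the first row is then revealed. As $\alpha\to0$, a cold start recovers the matrix almost surely. For the warm start we prove: (a) in the $2\times2$ case, with probability $1/2$, training converges to zero loss with reconstruction error asymptotic to a positive multiple of $\alpha^{-L(L-2)/(L+2)}$; and (b) for a family of $d\times d$ targets, a lower bound of the same order holds with probability $1-2^{1-d}$. For the initialization of Shin and Yun we compute the leading constant and show that the depth-2 error stays bounded. The solutions in (a) have stable rank tending to one, so stable rank does not reveal the failure.

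## 1 Introduction

A network that resumes training on an enlarged dataset can generalize worse than one trained from scratch (Ash and Adams, 2020). Kleinman et al. (2024) observe this *loss of plasticity* in matrix completion, where it worsens with depth under a fixed training budget.

Shin and Yun (2026) reach the opposite conclusion by training to convergence. For diagonal observations and a family of deterministic initializations, they prove that networks of depth $L\ge3$ approach rank one, while depth-2 networks do not. They also prove that a pre-trained depth-2 network can keep its high rank after new entries arrive. Their claim that deep networks avoid the problem rests on experiments. The natural next step would be to prove it for their example

$$\begin{pmatrix}1&?\\?&1\end{pmatrix}\quad\longrightarrow\quad\begin{pmatrix}1&w_{12}^*\\?&1\end{pmatrix}.$$

However, a rank-1 completion of the diagonal has to guess the sign of $w_{12}^*$. A rank-1 matrix cannot revise this guess continuously while its diagonal stays nonzero. This raises two questions:

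- *Does an overparameterized deep network correct a wrong guess if it is trained long enough?*
- *If not, how does the error depend on the depth and the initialization scale?*

Section 3 shows that pre-training guesses uniformly random signs, and that cold starts succeed. Section 4 contains the main results. A wrong guess drives an unobserved entry toward infinity until a second singular value has grown, and the entry never comes back. A stronger low-rank bias means a longer wait and a larger error. Appendix A discusses related work.

## 2 Problem Setting

The ground truth is a rank-1 matrix with unit diagonal, so $w^*_{ij}=y_j/y_i$ with $y_1=1$ and all $y_j\neq0$. We take $d\ge2$ and the observation sets

$$\Omega_{\rm pre}=\{(i,i):i\in[d]\},\qquad \Omega_{\rm post}=\Omega_{\rm pre}\cup\{(1,j):j\in[d]\}.$$

The second set is connected and determines $W^*$ among rank-1 matrices.

The parameters are $\theta=(W_1,\dots,W_L)$ with $W_l\in\mathbb R^{d\times d}$. Write $W_{b:a}=W_b\cdots W_a$ and $W=W_{L:1}=(w_{ij})$. We use $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for the spectral norm. The stable rank is $|W|^2/\|W\|^2$. The residual $G$ equals $W-W^*$ on the observed set and zero elsewhere. Gradient flow on $\ell=\frac12|G|^2$ is

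$$\dot W_l=-W_{L:l+1}^\top\,G\,W_{l-1:1}^\top. \tag{1}$$

It exists for all time because $\int|\dot\theta|^2dt$ is at most the initial loss.

Unless stated otherwise, $L\geq3$ and the initialization is $\alpha\theta_0$, where $\theta_0$ has independent standard Gaussian entries. The **cold start** trains on $\Omega_{\rm post}$ from $\alpha\theta_0$. The **warm start** trains on $\Omega_{\rm pre}$ to its limit $\theta_{\rm pre}$, resets time to zero, and continues on $\Omega_{\rm post}$. We fix $\theta_0$ and let $\alpha\to0$. Constants $c,C>0$ may depend on $d,L,W^*,\theta_0$, but not on $\alpha$ or $t$.

The matrices $\Delta_l=W_{l+1}^\top W_{l+1}-W_lW_l^\top$ are conserved by (1) (Arora et al., 2018). Define

$$\delta^2=\sum_l\|\Delta_l\|,\qquad \rho=\|W_1\|,\qquad \lambda^2=\delta^2+\sum_{i\ge2}\sigma_i(W_1)^2 .$$

Thus $\delta=O(\alpha)$ in both phases. The set $\mathcal M=\{\lambda=0\}$ consists of the balanced rank-1 networks $W_l=\rho\,q_lq_{l-1}^\top$, with unit vectors $q_l$. It is invariant under (1). With $a=\rho q_L$, $b=\rho q_0$ and $\mu=\rho^{L-2}$, the flow on $\mathcal M$ is

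$$W=\mu\,ab^\top,\qquad \dot a=-\mu Gb,\qquad \dot b=-\mu G^\top a,\qquad |a|=|b|=\rho. \tag{2}$$

## 3 Low-Rank Bias Selects a Random Sign Pattern

We first describe the runs that behave well.

**Theorem 3.1.** *Almost surely, each run below converges to a zero-loss point for all small $\alpha$, and the stated limits hold as $\alpha\to0$.*

*(a) The cold start satisfies $W(\infty)\to W^*$.*

*(b) Pre-training satisfies $\lambda(\theta_{\rm pre})=O(\alpha)$ and $W(\theta_{\rm pre})\to ss^\top$. Here $s_1=1$, and $s_2,\dots,s_d$ are independent uniform signs determined by $\theta_0$.*

*(c) If $s_jy_j>0$ for every $j$, the warm start satisfies $W(\infty)\to W^*$.*

The proof is in Appendix B. For diagonal observations, part (b) extends Corollary 3.4 of Shin and Yun (2026) to almost every initialization. The remaining runs are those that guess a wrong sign.

**Definition 1 (Sign conflict).** A *sign conflict* occurs if $s_jy_j<0$ for some $j$.

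By Theorem 3.1, a sign conflict has probability $1-2^{1-d}$ for every target.

## 4 Loss of Plasticity in Deep Matrix Completion

### 4.1 Warm-up: Exactly Rank-1 Dynamics

We begin with the limiting case in which pre-training ends exactly on $\mathcal M$.

**Proposition 4.1.** *Train on $\Omega_{\rm post}$ from a point of $\mathcal M$ with $W=ss^\top$. Suppose either that $d=2$ and $s_2y_2<0$, or that the observed values $y_2,\dots,y_d$ are replaced by zero. Then every entry of $W$ keeps its strict sign, and $|w_{21}(t)|\to\infty$. In the second case the loss tends to zero.*

The proof is in Appendix C.1. For $\alpha>0$ the network can leave the neighborhood of $\mathcal M$. We next determine how much damage is done before it leaves.

### 4.2 Post-training: The Exact Error for $2\times2$ Matrices

Set

$$\gamma=\frac{L(L-2)}{L+2}.$$

**Theorem 4.2.** *Let $d=2$, $L\ge3$ and $y_2\ne0$. Almost surely on the event of a sign conflict, the warm start converges to a zero-loss point for all small $\alpha$. The entry $w_{21}(\infty)$ has the wrong sign, and*

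$$\lim_{\alpha\to0}\ \alpha^{\gamma}\,|W(\infty)-W^*|=Z\in(0,\infty),$$

*where $Z$ depends only on $L$ and $\theta_0$. Moreover, the stable rank of $W(\infty)$ tends to one.*

The proof, in Appendix C.2, compares two quantities with the accumulated residual $\tau=\int|G|\,dt$. The unobserved entry satisfies $|w_{21}|^{(L+2)/L}\approx(L+2)\tau$, both before and after the second singular value grows. Fitting the data requires that singular value to grow, which takes $\tau\asymp\alpha^{2-L}$.

For the initialization of Shin and Yun (2026), the constant is explicit.

**Proposition 4.3.** *Let $d=2$, $y_2<0$ and $1<m<\infty$. Initialize every layer at $\alpha\begin{pmatrix}1&1/m\\1/m&1\end{pmatrix}$.*

- *If $L\ge3$, the conclusions of Theorem 4.2 hold with*
$$Z=\left[\frac{L+2}{L-2}\Big((1-1/m)^{2-L}-(1+1/m)^{2-L}\Big)\right]^{L/(L+2)}.$$
- *If $L=2$, the post-training trajectory is bounded and does not depend on $\alpha$.*

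**Remark.** Shin and Yun compare depths at equal $\alpha^L$. On that scale the error has order $(\alpha^L)^{-(L-2)/(L+2)}$. The exponent $(L-2)/(L+2)$ is zero at depth 2 and increases to one with depth.

### 4.3 Post-training: $d\times d$ Matrices

In higher dimensions, failure is the typical outcome.

**Theorem 4.4.** *For all $d\ge2$ and $L\ge3$ there is $y_*>0$ with the following property. Suppose $0<|y_j|\le y_*$ for $j\ge2$. Almost surely on the event of a sign conflict, there are $c,c'>0$ such that for all small $\alpha$ the warm start satisfies*

$$\ell(t)\ge\tfrac18\min_jy_j^2\quad\text{for } t\le c\,\alpha^{2-L},\qquad |W(t)-W^*|\ge c'\alpha^{-\gamma}\quad\text{for all } t\ge c\,\alpha^{2-L}.$$

The proof is in Appendix C.4. The theorem covers the target $w^*_{ij}=x^{j-i}$ from Section 4.3 of Shin and Yun (2026) when $x$ is small enough, with the first row revealed. No stopping rule avoids the failure, since the data are not fitted before the threshold time and the error is large ever after.

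## 5 Conclusion

The low-rank bias of depth does not imply plasticity, even for rank-1 targets and training to convergence. On the $2\times2$ example, it replaces a bounded depth-2 error by one of exact order $\alpha^{-L(L-2)/(L+2)}$. This limits how far the results of Shin and Yun (2026) can be extended, without contradicting any of their theorems.

For $d>2$ we prove only a lower bound, and only for small revealed entries. Our pre-training pattern is disconnected, so the results do not cover the denser random patterns in their experiments.

## References

- S. Arora, N. Cohen, E. Hazan. On the optimization of deep networks: Implicit acceleration by overparameterization. ICML, 2018.
- S. Arora, N. Cohen, W. Hu, Y. Luo. Implicit regularization in deep matrix factorization. NeurIPS, 2019.
- J. Ash, R. Adams. On warm-starting neural network training. NeurIPS, 2020.
- B. Bah, H. Rauhut, U. Terstiege, M. Westdickenberg. Learning deep linear neural networks: Riemannian gradient flows and convergence to global minimizers. *Information and Inference*, 2022.
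- N. Cohen, G. Menon, Z. Veraszto. Deep linear networks for matrix completion: An infinite depth limit. arXiv:2210.12497, 2022.
- D. D'Acunto, K. Kurdyka. Bounding the length of gradient trajectories. *Annales Polonici Mathematici* 127, 2021.
- W. Dai, O. Milenkovic, E. Kerman. Subspace evolution and transfer (SET) for low-rank matrix completion. arXiv:1006.2195, 2010.
- A. Jacot, F. Ged, B. Şimşek, C. Hongler, F. Gabriel. Saddle-to-saddle dynamics in deep linear networks. arXiv:2106.15933, 2021.
- M. Kleinman, A. Achille, S. Soatto. Critical learning periods emerge even in deep linear networks. ICLR, 2024.
- A. Kumar, J. Haupt. Early directional convergence in deep homogeneous neural networks for small initializations. TMLR, 2025.
- Z. Li, Y. Luo, K. Lyu. Towards resolving the implicit bias of gradient descent for matrix factorization: Greedy low-rank learning. ICLR, 2021.
- S. Łojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria*, Bologna, 1984.
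- Y. Ma, A. Olshevsky, C. Szepesvári, V. Saligrama. Gradient descent for sparse rank-one matrix completion for crowd-sourced aggregation of sparsely interacting workers. ICML, 2018.
- N. Razin, N. Cohen. Implicit regularization in deep learning may not be explainable by norms. NeurIPS, 2020.
- B. Shin, C. Yun. Implicit bias and loss of plasticity in matrix completion: Depth promotes low-rankness. ICLR, 2026. arXiv:2603.04703.
- B. Yalçın, H. Zhang, J. Lavaei, S. Sojoudi. Factorization approach for low-complexity matrix completion problems. arXiv:2110.10279, 2021.

## A Further Related Works

**Divergence and sign barriers.** The closest precedent for our mechanism is Razin and Cohen (2020). Their $2\times2$ problem has no rank-1 completion, and a conserved determinant sign forces the missing entry to diverge as the loss vanishes, at every depth $L\ge2$. When a rank-1 completion exists, their lower bound is finite and independent of the initialization scale. Our trajectories follow the same kind of valley, but on a problem that a cold start solves, and they stop at a distance set by $\alpha$ and $L$. Barriers and spurious solutions for rank-constrained completion appear in Dai et al. (2010) and Yalçın et al. (2021). Our networks have no rank constraint.

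**Small initialization.** Rank-1 escape from the origin and the time scale $\alpha^{2-L}$ are studied by Li et al. (2021) and Jacot et al. (2021). Our first step follows the rescaling and directional convergence argument of Kumar and Haupt (2025). Ma et al. (2018) exploit positivity in rank-1 completion. Cohen et al. (2022) observe numerically that cold starts solve a $2\times2$ problem with three observations.

## B Proof for Section 3

The proofs use the estimates in Appendix D and the notation

$$P=W_LW_L^\top,\qquad Q=W_1^\top W_1,\qquad \epsilon=|\theta|\,|\dot\theta|.$$

We freely flip signs of rows of $W_L$ and columns of $W_1$, together with the corresponding rows and columns of the target. This maps trajectories to trajectories.

### B.1 Escape from the Origin

Let $Y$ equal $W^*$ on the observed set and zero elsewhere, and put $f(\theta)=\langle Y,W\rangle$. Let $\vartheta$ solve $\dot\vartheta=\nabla f(\vartheta)$ with $\vartheta(0)=\theta_0$. This is (1) with $G=-Y$.

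**Lemma B.1.** *For almost every $\theta_0$, $\vartheta$ blows up in finite time and $\vartheta/|\vartheta|\to\omega_*\in\mathcal M$. The point $\omega_*$ maximizes $f$ on the unit sphere, and $W(\omega_*)=L^{-L/2}uv^\top$ for a top singular pair $(u,v)$ of $Y$.*

*Proof.* The flow preserves volume because $f$ is affine in each coordinate. Also $\frac d{dt}|\vartheta|^2=2Lf$. Hence the points of a centered ball whose forward orbits satisfy $f\le0$ form a forward-invariant set of finite volume. By Poincaré recurrence, almost all of them are recurrent, and therefore critical. The critical set is null, so almost every orbit reaches $f>0$.

Put $r=|\vartheta|$ and $\omega=\vartheta/r$, and let a prime denote $r^{2-L}\frac d{dt}$. With $\nabla_S$ the gradient on the sphere,

$$\omega'=\nabla_Sf(\omega),\qquad r'=Lf(\omega)\,r.$$

Thus $f(\omega)$ is nondecreasing, and $\dot r=Lf(\omega)r^{L-1}$ gives finite-time blow-up. The rescaled time tends to infinity. By facts (F1) and (F2) of Appendix D, $\omega$ almost surely converges to a critical point $\omega_*$ with $f(\omega_*)>0$ and negative semidefinite Hessian on the sphere.

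At $\omega_*$ we have $\nabla_{W_l}f=\nu W_l$ with $\nu=Lf>0$. The identity $W_{l+1}^\top\nabla_{W_{l+1}}f=(\nabla_{W_l}f)W_l^\top$ gives $\Delta_l=0$. After orthogonal changes of basis, all layers therefore equal one matrix $\operatorname{diag}(x)$ with $x\ge0$.

On networks of this form, $f=\sum_i\tilde Y_{ii}x_i^L$, where $\tilde Y$ is $Y$ in the new bases. Criticality gives $\tilde Y_{ii}x_i^{L-2}=\nu$ whenever $x_i>0$. In each such coordinate, $f-\frac\nu2|\theta|^2$ has second derivative $L(L-2)\nu>0$. Two positive coordinates would give a tangent direction of positive curvature, so $\omega_*\in\mathcal M$.

On the unit sphere of $\mathcal M$, $f=L^{-L/2}u^\top Yv$. The first-order condition makes $(u,v)$ a singular pair, and the second-order condition makes it a top pair. Finally, $f\le\|Y\|\prod_l|W_l|\le\|Y\|L^{-L/2}$ on the whole sphere. ∎

### B.2 Convergence When the Signs Agree

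**Lemma B.2.** *Suppose the observations, on $\Omega_{\rm pre}$ or $\Omega_{\rm post}$, are entries of $a^*b^{*\top}$ with $a^*,b^*>0$. Let $\bar\theta\in\mathcal M$ have an entrywise positive product. The flow from $\bar\theta$ converges to a zero-loss point $\theta_\infty$ with positive product.*

*If $\theta_n\to\bar\theta$, then for large $n$ the flow from $\theta_n$ converges to a zero-loss point, with $\rho\ge c$ and $\int|G|\,dt\le C$. These limits tend to $\theta_\infty$.*

*Proof.* Take $a,b>0$ in (2). They stay positive because $\dot a_i\ge-\mu^2\rho^2a_i$, and likewise for $b_j$. Define

$$V=\sum_ia_i^2\Big(\log\frac{a_i}{a_i^*}-\frac12\Big)+\sum_jb_j^2\Big(\log\frac{b_j}{b_j^*}-\frac12\Big)+(L-2)\rho^2\Big(\log\rho-\frac12\Big).$$

From (2),

$$\dot V=-2\sum_{(i,j)\text{ observed}}w_{ij}(w_{ij}-w^*_{ij})\log\frac{w_{ij}}{w^*_{ij}}\le0.$$

Since $V$ is coercive, the trajectory is bounded, and it converges by (F1). If $a_i\to0$, then row $i$ of $W$ tends to zero, so eventually $\dot a_i>0$. This is impossible, and the same argument applies to $b_j$. The limit is therefore positive, and $\dot V=0$ there forces zero loss.

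By (D.1), the row and column sums of the array $(G_{ij}w_{ij})$ are $O(\epsilon)$. For our patterns, every observed entry of this array is one such sum or a difference of two. Hence $|G|\le C|\dot\theta|$ near $\theta_\infty$, and there

$$\tfrac d{dt}|G|=-|\dot\theta|^2/|G|\le-c|\dot\theta|\le-c^2|G|.$$

So a trajectory that comes close enough to $\theta_\infty$ has remaining length $O(|G|)$ and an exponentially decaying residual. Continuous dependence on a finite time interval finishes the proof. ∎

### B.3 Proof of Theorem 3.1

For the cold start, flip signs so that $W^*>0$. Since $\Omega_{\rm post}$ is connected, the Perron–Frobenius theorem gives $W(\omega_*)>0$.

For pre-training, $Y=I$, so $u=v$. For orthogonal $O$, the map $(W_1,W_L)\mapsto(W_1O^\top,OW_L)$ preserves $f$ and the Gaussian law. The line spanned by $u$ is therefore uniform, and $s_j=\operatorname{sgn}(u_1u_j)$ has the claimed law. After flipping rows and columns by $s$, we again have $W(\omega_*)>0$, and the observations are those of $\mathbf 1\mathbf 1^\top$.

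**Step 1: reaching a fixed radius.** Fix $t_1$ shortly before the blow-up and put $M=|\vartheta(t_1)|$. The true flow is $\dot\theta=\nabla f+O(|\theta|^{2L-1})$, so $\theta(\alpha^{2-L}t_1)/\alpha\to\vartheta(t_1)$. From that time on, $r=|\theta|$ and $\omega=\theta/r$ satisfy

$$\omega'=\nabla_Sf+O(r^L),\qquad r'/r=Lf(\omega)+O(r^L).$$

Take a small closed neighborhood $U$ of $\omega_*$ on which $W>0$, $f\ge f(\omega_*)/2$, and (F1) holds with exponent $\beta$. If $r_1$ is small, then $r'\ge cr$ while $\omega\in U$ and $r\le r_1$. Put

$$N=|\nabla_Sf|+r^L,\qquad \Phi=f(\omega_*)-f(\omega)-C_1r^{2L}.$$

For large $C_1$ we have $\Phi'\le-cN^2$, $|\Phi|^\beta\le CN$ and $|\omega'|\le CN$. So $\omega$ travels a distance at most $C\int|\Phi|^{-\beta}|d\Phi|$.

The function $\Phi$ decreases from its initial value and stays above $-C_1r_1^{2L}$. The distance is thus arbitrarily small when $r_1$ is small, $t_1$ is close to the blow-up, and $\alpha$ is small. Hence $\omega$ stays in $U$ until $r=r_1$. On this stretch,

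$$\rho\ge cM\alpha,\qquad \int|G|\,dt\le C(M\alpha)^{2-L}, \tag{3}$$

with constants independent of $t_1$.

Since $\lambda(\omega_*)=0$, we can choose $t_1$ so that the stretch starts with $\lambda\le\eta M\alpha$, for any fixed $\eta>0$. For small $\eta$, Lemma D.2 gives $\lambda\le2\eta M\alpha=O(\alpha)$ throughout the stretch.

**Step 2: convergence.** Every sequence $\alpha\to0$ has a subsequence along which the points at radius $r_1$ converge. Their limit lies in $\mathcal M$ and has positive product. Lemma B.2 gives convergence to zero loss, and Lemma D.2 keeps $\lambda=O(\alpha)$.

On $\Omega_{\rm post}$, the only rank-1 completion is $W^*$, which proves (a). On $\Omega_{\rm pre}$, (D.1) shows that $P_{ii}-Q_{ii}=O(\alpha^2)$ is conserved. Hence $a=b$ at $\theta_\infty$, and $W(\theta_\infty)=\mathbf 1\mathbf 1^\top$. Undoing the flips proves (b). Part (c) follows from (b) and Lemma B.2 by the same subsequence argument. ∎

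## C Proof for Section 4

On $\Omega_{\rm post}$, (D.1) gives the following for every $j\ge2$:

$$|w_{11}G_{1j}+w_{j1}G_{jj}|\le\epsilon,\qquad |w_{1j}G_{1j}+w_{jj}G_{jj}|\le\epsilon,\qquad |G_{jj}|\,|We_j|\le\epsilon. \tag{4}$$

Observed entries stay bounded because the loss decreases. The first inequality thus gives $|G_{jj}|\le C(|G_{1j}|+\epsilon)/|w_{j1}|$.

Suppose $y_j<0$. If $G_{1j}<0$, then $|w_{1j}|>|y_j|$, and the second inequality gives $|G_{1j}|\le C\epsilon+C|G_{1j}|/|w_{j1}|$. Also $\dot P_{jj}=-2w_{jj}G_{jj}$. Therefore, **when $y_j<0$ and $|w_{j1}|$ is large**,

$$G_{1j}=|G_{1j}|+O(\epsilon),\qquad w_{j1}\dot P_{jj}=2w_{11}w_{jj}G_{1j}+O(\epsilon). \tag{5}$$

### C.1 Proof of Proposition 4.1

Flip signs so that $W(0)=\mathbf 1\mathbf 1^\top$ and the off-diagonal observations equal $-k$, where $k=0$ or $d=2$, and $k\geq 0$. By symmetry, $a_j=a_2$ and $b_j=b_2$ for $j\ge2$. Equation (2) becomes

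$$\begin{aligned}\dot a_1&=\mu[(1-w_{11})b_1-(d-1)(k+w_{12})b_2],&\dot b_1&=\mu(1-w_{11})a_1,\\ \dot b_2&=\mu[(1-w_{22})a_2-(k+w_{12})a_1],&\dot a_2&=\mu(1-w_{22})b_2.\end{aligned}$$

If $d=2$, symmetry also gives $a_1=b_2$. So $ka_1=kb_2$ in both cases. Each variable $x$ then satisfies $\dot x\ge-Cx$ on bounded time intervals, and stays positive.

The quantity $H=a_2^2-b_2^2=(b_1^2-a_1^2)/(d-1)$ starts at zero and satisfies $\dot H=2(k+w_{12})w_{12}>0$. A finite limit would be a critical point with $a_2,b_1>0$ and $a_1b_2=0$. But $a_1=0$ gives $\dot a_1=\mu b_1>0$, and $b_2=0$ gives $\dot b_2=\mu a_2>0$. By (F1), $\rho\to\infty$.

The quantities $\mu a_1^2\le w_{11}$ and $\mu b_2^2\le w_{22}$ are bounded, so $a_1,b_2\to0$. Thus $a_2,b_1\asymp\rho$ and $w_{21}\to\infty$.

Finally, take times tending to infinity along which $\dot\theta\to0$. The equations for $\dot a_1$ and $\dot b_2$ give $w_{11},w_{22}\to1$ along these times, and $w_{12}=w_{11}w_{22}/w_{21}\to0$. If $k=0$, the loss therefore tends to zero. ∎

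### C.2 Proof of Theorem 4.2

Here $d=2$. Let $z_l=\det W_l/\|W_l\|$ be the signed second singular value of layer $l$.

**Lemma C.1.** *Almost surely, $z(\theta_{\rm pre})/\alpha$ converges to a vector $z^*$ whose coordinates have distinct absolute values.*

*Proof.* We first show convergence. When $|\vartheta|=M$ is large, the time left before blow-up is $O(M^{2-L})$. Lemma D.2 therefore shows that $\lambda(\vartheta)$ stays bounded. By Lemmas D.1 and D.3, $\dot z(\vartheta)$ is integrable up to the blow-up, so $z(\vartheta)\to z^*$.

In Appendix B.3 we showed $\lambda\le C\alpha$ along the rest of the true flow. Now apply (3) with later choices of $t_1$. By Lemmas B.2, D.1 and D.3, $z(\theta)/\alpha$ changes by at most $C/M+o(1)$ after time $\alpha^{2-L}t_1$. Letting $\alpha\to0$ and then $M\to\infty$ proves convergence.

Now suppose that $|z_i^*|=|z_j^*|$, with $i\ne j$, on a set of initializations of positive volume. By Egorov's theorem we may shrink this set so that it is bounded, its blow-up times lie in a compact subinterval of $(0,\infty)$, and the following hold uniformly as the remaining time $h$ tends to zero:

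$$\rho\asymp h^{-1/(L-2)},\qquad |z|\le C,\qquad |z_i|-|z_j|\to0.$$

For small $h$, some window of length $h$ contains the blow-up times of a subset of volume at least $ch$. Flow this subset until its remaining times lie in $[h,2h]$. With $r=h^{-1/(L-2)}$, the image has volume at least $ch=cr^{2-L}$.

We bound the same volume in the coordinates $W_l=\rho_lu_lv_l^\top+z_lu_l^\perp v_l^{\perp\top}$, using the angles of $u_l$ and $v_l$. The Jacobian is $\prod_l(\rho_l^2-z_l^2)\le Cr^{2L}$. Since $Y=I$, the matrix $Q-P$ is conserved along with the $\Delta_l$. Hence

$$\rho_l=\rho_1+O(r^{-1}),\qquad v_{l+1}=\pm u_l+O(r^{-2})\qquad\text{for all } l\in\mathbb Z/L.$$

The angles range over a set of measure $O(r^{-2L})$, the $\rho_l$ over one of measure $O(r\cdot r^{-(L-1)})$, and $z$ over one of measure $o(1)$. The volume is $o(r^{2-L})$, a contradiction. ∎

Consider the scalar system

$$\frac{d\zeta_l}{d\tau}=\prod_{j\ne l}\zeta_j,\qquad \zeta(0)=z^*. \tag{6}$$

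With $\pi=\prod_l\zeta_l$, we have $\frac{d}{d\tau}\zeta_l^2=2\pi$. So the differences $\zeta_l^2-\zeta_j^2$ are conserved, and $\zeta$ is bounded while $\pi\le0$. If $|z^*_i|$ is the smallest absolute value, then

$$\frac{d\pi}{d\tau}=\sum_l\prod_{j\ne l}\zeta_j^2\ge\prod_{j\ne i}(z_j^{*2}-z_i^{*2})>0.$$

Thus $\pi$ becomes positive, after which $\frac{d}{d\tau}|\zeta_i|\ge|\zeta_i|^{L-1}$. All the $|\zeta_l|$ therefore blow up at a common time $\tau_*\in(0,\infty)$. Our sign flips change $z_1$ and $z_L$ by the same sign, so they do not affect $\tau_*$.

The next lemma relates the unobserved entry to the accumulated residual. The symbol $\eta$ denotes quantities that tend to zero as $R_0\to\infty$, uniformly in $t$ and $\alpha$. The scalar $g$ is defined in Lemma D.3.

**Lemma C.2.** *Let $L\ge2$, $y_2<0$, $\delta\le1$ and $|G|\le C$. Put $p=P_{22}$. When $|w_{21}|\ge R_0/2$,*

$$p^{L/2}=(1+\eta)|w_{21}|,\qquad \tfrac d{dt}p^{(L+2)/2}=\operatorname{sgn}(w_{21})(L+2+\eta)|G|+O(\epsilon). \tag{7}$$

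*Suppose $w_{21}(t_0)=R_0$ is large. Put $\tau(t)=\int_{t_0}^t|G|$ and $S=R_0^{(L+2)/L}+(L+2)\tau$. Then for all $t\ge t_0$,*

$$w_{21}=(1+\eta)S^{L/(L+2)},\qquad \int_{t_0}^t\epsilon\le\eta S,\qquad -g=(1+\eta)|G|+O(\epsilon). \tag{8}$$

*Proof.* Let $R=|w_{21}|$. Since $W=w_{21}e_2e_1^\top+O(1)$, (D.2) gives $P^L/R^2\to e_2e_2^\top$ as $R\to\infty$. This proves the first relation in (7), and also $|\theta|^2\asymp p$.

By (D.1), $|w_{21}G_{11}+w_{22}G_{12}|\le\epsilon$. Together with (4), this gives $|G_{11}|+|G_{22}|\le C(|G|+\epsilon)/R$. Then (5) yields

$$G_{12}=|G|+O(|G|/R+\epsilon),\qquad w_{21}\dot p=2|G|+O(|G|/R+\epsilon),$$

which proves (7). If $w_{21}>0$, the top singular vectors of $W$ are $e_2+O(1/R)$ and $e_1+O(1/R)$. Hence $g=-G_{12}+O(|G|/R)$.

Integrate (7) for as long as $w_{21}\ge R_0/2$. Let $\bar p$ be the running maximum of $p$ from $t_0$. Lemma D.1 gives $\int\epsilon\le C\bar p$, so

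$$p^{(L+2)/2}=(1+\eta)S+O(\bar p).$$

Apply this at the time of the maximum. Since $S$ is nondecreasing, we get $\bar p\le CS^{2/(L+2)}=\eta S$. This proves (8) on the interval. In particular $w_{21}\ge(1-\eta)R_0$ there, so the interval never ends. ∎

*Proof of Theorem 4.2.* Flip signs so that $s=\mathbf 1$ and $y_2<0$. By Proposition 4.1 and continuous dependence, a large fixed $t_0$ makes $R_0=w_{21}(t_0)$ as large as we wish for all small $\alpha$. Lemmas D.2 and D.3 show that $z$ changes by $o(\alpha)$ on $[0,t_0]$.

After $t_0$ we have $\prod_l|z_l|\le|\det W|/\|W\|\le C$. The $z_l^2$ differ by at most $\delta^2$, so $\lambda\le C$ and $\lambda/\rho=\eta$. Lemma D.3 and (8) give

$$\dot z_l=\big[(1+\eta)|G|+O(\epsilon)\big]\prod_{j\ne l}z_j+O\big(\lambda^2|\dot\theta|/\rho^2\big). \tag{9}$$

Put $\hat z=z/\alpha$ and $\hat\tau=\alpha^{L-2}\tau$. By (8) and Lemma D.1,

$$\alpha^{L-2}\int_{t_0}^t\epsilon\le\eta\hat\tau(t)+o(1),\qquad \int_{t_0}^\infty|\dot\theta|/\rho^2\le C. \tag{10}$$

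We first fix $\tau_1<\tau_*$ close to $\tau_*$, then take $R_0$ large, and then take $\alpha$ small.

**Lower bound on $\hat\tau(\infty)$.** While $\hat\tau\le\tau_1$ and $|\hat z|\le1+\max_{[0,\tau_1]}|\zeta|$, equations (9) and (10) give

$$\hat z_l(t)=z_l^*+\int_{t_0}^t\prod_{j\ne l}\hat z_j\,d\hat\tau+\eta+o(1).$$

Grönwall's inequality yields $\hat z(t)=\zeta(\hat\tau(t))+\eta+o(1)$, so the restriction on $|\hat z|$ is never active.

Suppose $\hat\tau$ never reaches $\tau_1$. Then $z=O(\alpha)$ for all time, and the monotone function $|G|$ tends to zero. Eventually $\det W=w_{11}w_{22}-w_{12}w_{21}\ge|y_2|w_{21}/2$. Since $\prod_l\|W_l\|\asymp w_{21}$, this gives $\prod_lz_l\ge c$, a contradiction. So $\hat\tau(t_2)=\tau_1$ for some $t_2$.

**Upper bound on $\hat\tau(\infty)$.** At $t_2$ we have $\prod_lz_l>0$, and $K=|\hat z_1(t_2)|$ is close to the large number $|\zeta_1(\tau_1)|$. While $|\hat z_1|\ge K/2$, all the $|z_l|$ and $\lambda$ are comparable, because $\delta=O(\alpha)$. Then (9) gives

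$$\tfrac d{dt}|z_1|^{2-L}\le-c|G|+C\epsilon+C\alpha^{3-L}|\dot\theta|/\rho^2,$$

with $c,C$ independent of $\tau_1$. Integrating and using (10),

$$|\hat z_1(t)|^{2-L}+\tfrac c2\big(\hat\tau(t)-\tau_1\big)\le K^{2-L}+\eta+o(1)\le\tfrac32K^{2-L}.$$

Thus $|\hat z_1|$ never falls to $K/2$, and $\tau_1\le\hat\tau(\infty)\le\tau_1+CK^{2-L}$.

**Conclusion.** Since $\int|G|<\infty$, the loss tends to zero. By (8) the trajectory is bounded, so it converges. In (8), let $\alpha\to0$, then $R_0\to\infty$, and then $\tau_1\to\tau_*$. This gives

$$\alpha^\gamma w_{21}(\infty)\to Z=\big((L+2)\tau_*\big)^{L/(L+2)}. \tag{11}$$

The other three entries equal their targets, so the stable rank tends to one. ∎

### C.3 Proof of Proposition 4.3

We use Theorem 3.3 of Shin and Yun (2026) and its proof. During pre-training the layers remain equal, with positive eigenvalues $x_\pm$ on the vectors $(1,\pm1)$. These start at $\alpha(1\pm1/m)$ and converge to a solution of $x_+^L+x_-^L=2$. The quantity $x_-^{2-L}-x_+^{2-L}$ is conserved if $L\ge3$, and $x_+/x_-$ is conserved if $L=2$.

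**Case $L\ge3$.** Put $D=(1-1/m)^{2-L}-(1+1/m)^{2-L}$. Then $\delta=0$, $W(\theta_{\rm pre})\to\mathbf 1\mathbf 1^\top$, and $z_l^*=D^{-1/(L-2)}$ for every $l$. The solution of (6) is positive and blows up at $\tau_*=D/(L-2)$. In Appendix C.2, distinctness of the $|z_l^*|$ served only to ensure such a blow-up. So (11) applies.

**Case $L=2$.** The pre-trained weights do not depend on $\alpha$. Fix a large $R_0$.

Suppose $w_{21}$ never reaches $R_0$. On every excursion below $-R_0$, (7) and Lemma D.1 give $\bar p^2\le C+C\bar p$. The trajectory is therefore bounded.

Otherwise (8) applies. For balanced depth-2 networks, the signed second singular value of $W$ satisfies $\dot\sigma_2=-2g\sigma_2$ (Arora et al., 2019, Theorem 3), and $\det W$ keeps its positive sign. By (8), $\log\sigma_2(t)\ge\tau(t)-C$. Since $\sigma_2\le C$, both $\tau$ and the trajectory are bounded. ∎

### C.4 Proof of Theorem 4.4

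We first show that a large excursion cannot be reversed. This step makes no assumption on the rank.

**Lemma C.3.** *There is $\eta_0=\eta_0(d,L)\in(0,\frac12]$ with the following property. Suppose $\delta\le1$, $|G(t_0)|\le\eta_0$, and $0<|y_j|\le\eta_0$ for $j\ge2$. If $r=\max_{[t_0,t]}|\theta|$ exceeds a threshold depending on $d,L,y$ and a bound for $|\theta(t_0)|$, then $|W(t)|\ge c\,r^L$.*

*Proof.* Flip signs so that $y_j<0$ for all $j\ge2$. On $[t_0,t]$ we have $w_{ii}\in[\frac12,\frac32]$, $|w_{1j}|\le2\eta_0$ for $j\geq2$, and $\int\epsilon\le K_0r^2$ by Lemma D.1. Put $\kappa=1/(3dL)$ and $\chi^2=\kappa^L/(8d)$.

**Step 1: columns $j\ge2$ are relatively small.** When $Q_{jj}\ge\chi^2r^2$, (D.3) gives $|We_j|\ge(\chi r)^L/2$. By (4) and $|w_{j1}|\le r^L$,

$$|G_{jj}|\le2(\chi r)^{-L}\epsilon,\qquad |G_{1j}|\le6\chi^{-L}\epsilon.$$

At such times,

$$|\dot Q_{jj}|=2|w_{1j}G_{1j}+w_{jj}G_{jj}|\le24(\eta_0+r^{-L})\chi^{-L}\epsilon.$$

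Choose $\eta_0$ so that $48K_0\eta_0\le\chi^{L+2}$. For large $r$, $Q_{jj}$ starts below $\chi^2r^2$ and can gain at most $\chi^2r^2$ above that level. Hence $Q_{jj}\le2\chi^2r^2$ and $|We_j|^2\le2\chi^2r^{2L}$ throughout.

**Step 2: a large row has a large first entry.** When $|\theta|=r$, we have $\operatorname{tr}P=r^2/L+O(1)$. So some $P_{jj}\ge2\kappa r^2$ at that time. Row 1 of $W$ is bounded, so (D.3) forces $j\ne1$.

Let $I\subset[t_0,t]$ be the maximal interval containing that time on which $P_{jj}\ge\kappa r^2$. On $I$, (D.3) and Step 1 give

$$w_{j1}^2\ge\kappa^Lr^{2L}-Cr^{2L-2}-2d\chi^2r^{2L}\ge\kappa^Lr^{2L}/4. \tag{12}$$

In particular, $w_{j1}$ has constant sign on $I$.

**Step 3: the row stays large.** By (5) and (12), $\operatorname{sgn}(w_{j1})\dot P_{jj}\ge-Cr^{-L}\epsilon$ on $I$. So $\operatorname{sgn}(w_{j1})P_{jj}$ decreases by at most $Cr^{2-L}$ over any subinterval of $I$.

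Since $P_{jj}(t_0)<\kappa r^2$, the interval $I$ begins with $P_{jj}=\kappa r^2$, and $P_{jj}$ then rises to $2\kappa r^2$. This forces $w_{j1}>0$. Consequently $P_{jj}$ cannot fall back to $\kappa r^2$. Thus $t\in I$, and (12) holds at time $t$. ∎

*Proof of Theorem 4.4.* With the observations $y_2,\dots,y_d$ replaced by zero, Proposition 4.1 gives a time $t_0=t_0(d,L)$ at which $|G|<\eta_0/2$. By continuous dependence, there is $y_*\in(0,\eta_0]$ such that the following holds when $|y_j|\le y_*$ for $j\ge2$ and $\alpha$ is small. On $[0,t_0]$, the warm start is bounded and satisfies $s_is_jw_{ij}\ge c$ for all $i,j$. Also $|G(t_0)|\le\eta_0$.

After $t_0$ we have $w_{ii}\ge\frac12$, so $\rho\ge c$ at all times. Lemma D.2 gives $\lambda=O(\alpha)$ up to a time $T=c\alpha^{2-L}$. On $[t_0,T]$, (D.4) shows that the best rank-1 approximation $X$ of $W$ is continuous in time and satisfies $X=W+O(\alpha^L)$.

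Take $j$ with $s_jy_j<0$. Then

$$X_{1j}X_{j1}=X_{11}X_{jj}\ge\tfrac18.$$

So $X_{1j}$ keeps the sign opposite to $y_j$, and $|X_{1j}|\ge c|\theta|^{-L}$. Hence $|G_{1j}|\ge|y_j|/2$ on $[0,T]$, which proves the bound on the loss.

Let $r=\max_{[t_0,T]}|\theta|$. By (D.1), on this interval,

$$\tfrac d{dt}(P_{jj}-Q_{jj})=2w_{1j}(w_{1j}-y_j)\ge-2y_jw_{1j}\ge cr^{-L}-C\alpha^L.$$

Integrating gives $Cr^2\ge c(T-t_0)r^{-L}-C\alpha^2$. Therefore $r^{L+2}\ge c\alpha^{2-L}$, that is, $r^L\ge c\alpha^{-\gamma}$. The running maximum of $|\theta|$ is nondecreasing, so Lemma C.3 gives $|W(t)|\ge c\alpha^{-\gamma}$ for every $t\ge T$. Since $W^*$ is fixed, the theorem follows. ∎

## D Useful Lemmas

We use two standard facts about an analytic function $F$ on a Euclidean space or a sphere.

- **(F1)** Near any point $x$, $|F-F(x)|^\beta\le C|\nabla F|$ for some $\beta\in[\frac12,1)$. A gradient trajectory that has an accumulation point converges to it (Łojasiewicz, 1984).
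- **(F2)** The set of initial points from which gradient ascent flow converges to a critical point with a positive Hessian eigenvalue is null (Bah et al., 2022, Section 6).

The remaining statements apply both to (1) and to the flow $\vartheta$. From (1), $W^\top G=-W_1^\top\dot W_1$ and $GW^\top=-\dot W_LW_L^\top$. Hence

$$|W^\top G|,\ |GW^\top|\le\epsilon,\qquad \dot P=-GW^\top-WG^\top,\qquad \dot Q=-W^\top G-G^\top W. \tag{D.1}$$

Substituting $W_{l+1}^\top W_{l+1}=W_lW_l^\top+\Delta_l$ repeatedly gives

$$W^\top W=Q^L+O(\delta^2|\theta|^{2L-2}),\qquad WW^\top=P^L+O(\delta^2|\theta|^{2L-2}). \tag{D.2}$$

By Jensen's inequality, it follows that

$$|We_j|^2\ge (Q_{jj})^L-C\delta^2|\theta|^{2L-2},\qquad |W^\top e_j|^2\ge (P_{jj})^L-C\delta^2|\theta|^{2L-2}. \tag{D.3}$$

By Weyl's inequality, corresponding squared singular values of any two layers differ by at most $\delta^2$. So $\|W\|^{1/L}\asymp\rho\asymp|\theta|$ when $\delta/|\theta|$ is small.

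Write $W=\sigma uv^\top+E$, where $\sigma uv^\top$ is the top singular component. When $\lambda/\rho$ is small,

$$\|E\|\le C\lambda^L,\qquad |G^\top u|+|Gv|\le C\rho^{1-L}|\dot\theta|. \tag{D.4}$$

The first bound follows from $\sigma_1(W)\sigma_2(W)\le\prod_l\sigma_1(W_l)\sigma_2(W_l)$. The second follows from (D.1).

**Lemma D.1** (D'Acunto and Kurdyka, 2021). *There is $K_0=K_0(d,L)$ such that the part of any trajectory in $\{|\theta|\le r\}$ has length at most $K_0r$. Consequently,*

$$\int_{\{|\theta|\le r\}}\epsilon\,dt\le K_0r^2,\qquad \int_{\{|\theta|\ge r\}}\frac{|\dot\theta|}{|\theta|^2}\,dt\le\frac{4K_0}r.$$

*Proof.* We recall their argument to show that it allows re-entry into the ball. After rescaling, we have a gradient trajectory of a polynomial $F$ of degree at most $2L$, and the ball is the closed unit ball $B$.

For $h\in F(B)$, choose a point $\Gamma(h)$ minimizing $|\nabla F|$ on $B\cap\{F=h\}$. The choice can be made semialgebraic jointly in $h$ and the coefficients of $F$. Each coordinate of $\Gamma$ then has a uniformly bounded number of monotone $C^1$ pieces, so $\int|d\Gamma/dh|\,dh\le K_0$.

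Differentiating $F(\Gamma(h))=h$ gives $1\le|\nabla F(\Gamma)|\,|d\Gamma/dh|$. A nonconstant trajectory meets each level at most once, so its length in $B$ is $\int dh/|\nabla F|\le K_0$. The last estimate in the lemma follows by summing over dyadic shells. ∎

**Lemma D.2.** *Let $L\ge3$. There is $c_0=c_0(d,L)>0$ with the following property. Suppose that $\lambda\le\lambda_0$ at the start of a time interval, and that on this interval $\rho\ge\lambda_0/c_0$ and $\int|G|\,dt\le c_0\lambda_0^{2-L}$. Then $\lambda\le2\lambda_0$ throughout.*

*Proof.* We work while $\lambda\le2\lambda_0$. Let $\Pi$ project onto the orthogonal complement of the top eigenvector of $Q$. By (D.1),

$$\tfrac d{dt}\lambda^2=\operatorname{tr}(\Pi\dot Q)=-2\langle G,uu^\top W\Pi\rangle-2\langle G,E\Pi\rangle.$$

Let $x=W_1\Pi\xi$ with $|\xi|=1$. Then $|x|\le\lambda$ and $|W_1W_1^\top x|\le\lambda^3$. It follows that $|W_2^\top W_2x|\le2\lambda^3$ and $|W_2x|^2\le2\lambda^4$, so

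$$|W_3W_2x|^2\le|W_2^\top W_2x|^2+\delta^2|W_2x|^2\le6\lambda^6.$$

Thus $\|W\Pi\|\le C\rho^{L-3}\lambda^3$. With (D.4), this gives

$$\big|\tfrac d{dt}\lambda^2\big|\le C\lambda^L|G|+C\lambda^3|\dot\theta|/\rho^2.$$

By Lemma D.1, the total change of $\lambda^2$ is at most $Cc_0\lambda_0^2$. For small $c_0$, $\lambda$ never reaches $2\lambda_0$. ∎

**Lemma D.3.** *Let $d=2$, and let $x^\perp$ denote $x$ rotated by a right angle counterclockwise. Put $z_l=\det W_l/\|W_l\|$ and $g=u^{\perp\top}Gv^\perp$. When $\kappa=\lambda^2/\rho^2$ is small,*

$$\dot z_l=-(1+O(\kappa))\,g\prod_{j\ne l}z_j+O(\kappa|\dot\theta|).$$

*Proof.* Write $W_l=\rho_lu_lv_l^\top+z_lu_l^\perp v_l^{\perp\top}$. Then

$$\dot z_l=u_l^{\perp\top}\dot W_lv_l^\perp=-\xi^\top G\psi,\qquad \xi=W_{L:l+1}u_l^\perp,\quad \psi=W_{l-1:1}^\top v_l^\perp.$$

Adjacent Gram matrices differ by at most $\delta^2$ and have spectral gaps of order $\rho^2$. We may therefore choose signs so that $v_{l+1}=u_l+O(\kappa)$, and we have $\rho_l=\rho(1+O(\kappa))$. Multiplying layers gives

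$$W_{b:a}=\rho^{b-a+1}u_bv_a^\top+z_b\cdots z_a\,u_b^\perp v_a^{\perp\top}+O(\kappa\rho^{b-a+1}).$$

Consequently $u=u_L+O(\kappa)$, $v=v_1+O(\kappa)$ and $\sigma=\rho^L(1+O(\kappa))$. It also follows that $u\cdot\xi=O(\kappa\rho^{L-l})$.

To compute $u^\perp\cdot\xi$, put $x=W_{l:1}v=\rho^l(u_l+O(\kappa))$. Since $W_{L:l+1}x=\sigma u$,

$$\sigma\,u^\perp\cdot\xi=\det(\sigma u,\xi)=\det(W_{L:l+1})\det(x,u_l^\perp)=(x\cdot u_l)\prod_{j>l}\rho_jz_j.$$

So $u^\perp\cdot\xi=(1+O(\kappa))\prod_{j>l}z_j$. Transposing the argument gives $v\cdot\psi=O(\kappa\rho^{l-1})$ and $v^\perp\cdot\psi=(1+O(\kappa))\prod_{j<l}z_j$. Finally,

$$\xi^\top G\psi=(u^\perp\cdot\xi)(v^\perp\cdot\psi)\,g+(u\cdot\xi)\,u^\top G\psi+(u^\perp\cdot\xi)(v\cdot\psi)\,u^{\perp\top}Gv,$$

and the last two terms are $O(\kappa|\dot\theta|)$ by (D.4). ∎
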